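\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Synchronization and the M\'ezard--Parisi ansatz]{Synchronization and the M\'ezard--Parisi Ansatz for Enriched Classical and Quantum Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

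\begin{abstract}
We show that a Gaussian field indexed by a uniform Ruelle probability cascade makes the overlaps of any convex free energy with bounded magnetizations approximately ultrametric, with a power-law error. No disorder, symmetry or underlying measure is needed, only a lower bound on the slope of the enrichment. We then construct a model-independent one-body cascade field, of vanishing cost per spin, under which all multi-overlaps up to a given order are deterministic functions of the cascade, on average over the parameters of the field. This holds for classical and quantum Hamiltonians that satisfy a variance bound and a weak locality condition, and gives the M\'ezard--Parisi ansatz for the perturbed model. The error is a negative power of the system size for classical models and for the quantum Heisenberg spin glass.
\end{abstract}
\maketitle

\section{Introduction}

In this note, we show that the synchronization produced by a Ruelle probability cascade (RPC) is a consequence of convexity. This lets us reach quantum spin glasses, and overlaps of more than two replicas.

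Engler and Ko \cite{EK} recently studied a multi-species Ising spin glass in an external field indexed by a uniform RPC. They proved that, in the limit, each overlap $R_{\ell,\ell'}$ is a non-decreasing function of the cascade overlap $U_{\ell,\ell'}$. Their proof combines Panchenko's ultrametricity theorem \cite{PUltra} with a variance bound of Boursier and Mourrat \cite{BM}, which uses Gaussian disorder and a transitive symmetry. They expected the result to extend to other models with these two features.

We prove two theorems that use none of these ingredients. The first concerns the same Gaussian enrichment. It says that the overlaps of \emph{any} convex free energy with bounded magnetizations are approximately ultrametric and increase along the cascade. The second uses a richer one-body field. Under mild assumptions on the Hamiltonian, it gives
\[
\frac1N\sum_{i=1}^N O_i^{s_1}\otimes\cdots\otimes O_i^{s_d}\;\approx\;p\big((U_{\ell,\ell'})_{\ell,\ell'\le d}\big)
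\]
with $p$ deterministic, for all $d$ up to a prescribed order. Here the $O_i^s$ are observables at site $i$, which need not commute with each other or with the Hamiltonian. For $d=2$ this is Parisi's description of the overlaps, and for general $d$ it is the M\'ezard--Parisi ansatz \cite{MP}.

The main new example is the quantum Heisenberg spin glass. Its physical solution assumes a hierarchical structure of this kind \cite{BrM,KMGP}. No representation of it by a positive measure on paths is known, so the classical theorems do not apply to it.

\subsection{Setting}

Fix $n\ge2$ and let $\zeta_k=k/n$. Consider the rooted tree with leaves $\alpha\in\N^{n-1}$. We write $\alpha|k$ for the ancestor of $\alpha$ at depth $k$, and $\alpha\wedge\alpha'$ for the depth of the last common ancestor of two leaves. Let $(v_\alpha)$ be the weights of the RPC with parameters $\zeta_1<\dots<\zeta_{n-1}$ \cite[Section~2.3]{PBook}.

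We describe a system by its free energy $\Phi$, viewed as a convex function of the external field. Given random fields $h(\alpha)$ independent of the weights, define the Gibbs measure and the magnetizations by
\begin{equation}\label{eq:gibbs}
G(\alpha)\propto v_\alpha e^{\Phi(h(\alpha))},\qquad M(\alpha)=\nabla\Phi(h(\alpha)).
\end{equation}
Let $\langle\cdot\rangle$ be the average over independent samples $\alpha^1,\alpha^2,\dots$ from $G$, and set $U_{\ell,\ell'}=(\alpha^\ell\wedge\alpha^{\ell'}+1)/n$.

\begin{defn}
A path $q:[0,1]\to[0,\infty)$ is \emph{$\epsilon$-steep} if $q(u')-q(u)\ge\epsilon(u'-u)$ for all $u\le u'$. Put $t_0=q(\frac1n)$ and $t_k=q(\frac{k+1}n)-q(\frac kn)$ for $k\ge1$. The \emph{Gaussian enrichment} with path $q$ is
\[
h(\alpha)=\sum_{k=0}^{n-1}t_k^{1/2}g_{\alpha|k},
\]
where the $g_\gamma$ are independent standard Gaussian vectors in $\R^N$ indexed by the vertices.
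\end{defn}

This is the enrichment of \cite{EK}, and each regular path used there is $\epsilon$-steep for some $\epsilon>0$.

\begin{theo}[Ultrametricity]\label{thm:1}
Let $\Phi:\R^N\to\R$ be convex with $|\partial_i\Phi|\le1$ almost everywhere for all $i$. Let $h$ be the Gaussian enrichment with an $\epsilon$-steep path, $\epsilon>0$. For a non-empty set $I\subset\{1,\dots,N\}$, put
\[
R_{\ell,\ell'}=\frac1{|I|}\sum_{i\in I}M_i(\alpha^\ell)M_i(\alpha^{\ell'}),\qquad\delta=\frac{4}{(\epsilon|I|)^{1/3}}+\frac6n .
\]
\begin{enumerate}[(a)]
\item There are numbers $Q(\gamma)\in[0,1]$, each a function of the Gaussian vectors on the path from the root to the vertex $\gamma$, such that
\[
\E\big\langle(R_{1,2}-Q(\gamma_{1,2}))^2\big\rangle\le\delta ,
\]
where $\gamma_{1,2}$ is the last common ancestor of $\alpha^1$ and $\alpha^2$.
\item We have
\[
\E\big\langle(R_{1,2}-R_{1,3})_+^2\one\{U_{1,2}\le U_{1,3}\}\big\rangle\le12\delta,\qquad
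\E\big\langle(\min(R_{1,2},R_{1,3})-R_{2,3})_+^2\big\rangle\le24\delta .
\]
\end{enumerate}
Suppose that $\Phi(h)=\log\int e^{h\cdot\sigma}\mu(d\sigma)$ for a finite non-zero measure $\mu$ on $[-1,1]^N$. Then the same bounds hold with $M(\alpha^\ell)$ replaced by $\sigma^\ell$, where the pairs $(\sigma^\ell,\alpha^\ell)$ are sampled from the measure proportional to $v_\alpha e^{h(\alpha)\cdot\sigma}\mu(d\sigma)$.
\end{theo}

\begin{rem}
The function $\Phi$ is arbitrary, so the theorem holds for each realization of any disorder. It includes ground state energies, classical or quantum. The set $I$ can be a species or a window in a lattice, and the error vanishes as soon as $\epsilon|I|$ and $n$ tend to infinity. The exponent $1/3$ in (a) is optimal (Remark~\ref{rem:sharp}). Unlike \cite{EK}, we do not claim here that $Q$ is a deterministic function of the depth. That is the subject of the next theorem.
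\end{rem}

\begin{defn}\label{def:system}
Let $\sS$ be a finite set and $\kappa\ge0$. A \emph{spin system} on a finite-dimensional Hilbert space consists of the following.
\begin{enumerate}[(i)]
\item Hermitian operators $O_i^s$ of norm at most $1$, for $i\le N$ and $s\in\sS$, such that $O_i^s$ and $O_j^{s'}$ commute whenever $i\ne j$.
\item A Hamiltonian $H=\sum_eH_e$ that is a finite sum of independent random Hermitian operators with $\sum_e\E\|H_e-\E H_e\|^2\le\kappa N$.
\end{enumerate}
Its \emph{locality defect} is $\Lambda=\E\sup_A\|[A,[A,H]]\|$. The supremum is over $A=N^{-1}\sum_ia_iO_i^s$ with $s\in\sS$ and $a\in[-1,1]^N$.
\end{defn}

The sign and the inverse temperature are absorbed in $H$. Writing $h\cdot O=\sum_{i,s}h_i^sO_i^s$, we use \eqref{eq:gibbs} with
\[
\Phi(h)=\log\Tr e^{H+h\cdot O},\qquad\rho_\alpha=e^{H+h(\alpha)\cdot O-\Phi(h(\alpha))}.
\]
Thus $\rho_\alpha$ is the Gibbs state in the field $h(\alpha)$, and $M_i^s(\alpha)=\Tr\rho_\alpha O_i^s$. Finitely many replicas are in the state $\rho=\rho_{\alpha^1}\otimes\rho_{\alpha^2}\otimes\cdots$. For $\mathbf s\in\sS^d$, the \emph{multi-overlap} of order $d$ is the operator
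\[
R^{\mathbf s}=\frac1N\sum_{i=1}^NO_i^{s_1}\otimes\cdots\otimes O_i^{s_d}.
\]
It can act on any $d$ distinct replicas, by default the first $d$.

\begin{theo}[Synchronization of multi-overlaps]\label{thm:2}
Let $D\ge2$, $N\ge3^{7D^2}$ and $n=\lfloor N^{1/(7D^2)}\rfloor$. Let $h$ be the field of Definition~\ref{def:field}. Its law depends only on $N$, $D$ and $\sS$, and it is i.i.d.\ over the sites given a random parameter $\theta$. The following holds for every spin system, where $\E$ includes the average over $\theta$ and $C=C(D,|\sS|,\kappa)$.
\begin{enumerate}[(a)]
\item The field changes the free energy by $\big|\E\log\sum_\alpha v_\alpha e^{\Phi(h(\alpha))-\Phi(0)}\big|\le CN/n$.
\item For each $d\le D$ and $\mathbf s\in\sS^d$, there is a function $p_\theta^{\mathbf s}$ of $U=(U_{\ell,\ell'})_{\ell,\ell'\le d}$, non-random given $\theta$, such that
\[
\E\Big\langle\Tr\big[\rho\,(R^{\mathbf s}-p_\theta^{\mathbf s}(U))^2\big]\Big\rangle\le C\Big(\frac1n+\Lambda\Big).
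\]
The array $U$ has the law of the uniform RPC with $n$ levels, and $p_\theta^{s,s}$ is a non-decreasing function of $U_{1,2}$.
\item Let $R_1,\dots,R_j$ be multi-overlaps of order at most $D$ on arbitrary sets of replicas, and let $p_1,\dots,p_j$ be the corresponding functions of the cascade overlaps. Then
\[
\E\big\langle\,|\Tr[\rho R_1\cdots R_j]-p_1\cdots p_j|\,\big\rangle\le Cj\Big(\frac1n+\Lambda\Big)^{1/2}.
\]
\end{enumerate}
\end{theo}

\begin{rem}[Examples]
In a classical model all operators commute, so $\Lambda=0$. In general, if each $H_e$ commutes with the $O_i^s$ at all but $p$ sites, then $\Lambda\le4p^2N^{-2}\sum_e\E\|H_e\|$. This is $O(1/N)$ for quantum lattice and diluted models with bounded interactions and bounded mean degree. The quantum Heisenberg spin glass is
\[
H=\frac\beta{\sqrt N}\sum_{i<j}J_{ij}\big(O_i^xO_j^x+O_i^yO_j^y+O_i^zO_j^z\big),
\]
with Pauli matrices $O_i^s$ and independent couplings satisfying $\E J_{ij}^2\le1$. Here we can take $\kappa=5\beta^2$, and $\Lambda\le24\beta N^{-1/2}$. In all these cases, and at every fixed temperature, the bound in (b) is $O(N^{-1/(7D^2)})$.
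\end{rem}

\begin{rem}[The M\'ezard--Parisi ansatz]
Up to an error $O(j^2/N)$, the product in (c) is an average over $j$ distinct sites of a product of one-site observables. So (c) says that, given the tree of the replicas, randomly chosen sites are asymptotically independent and identically distributed. Together with the law of the tree, this is what we mean by the M\'ezard--Parisi ansatz. If $\kappa$ is fixed and $\Lambda\to0$, we obtain all orders at once by letting $D$ grow slowly.
\end{rem}

\begin{rem}[What is not proved]
Both theorems concern enriched systems. The multi-overlaps are functions of the cascade overlaps, which may carry more information than the spin overlaps. We do not compute the free energy of the Heisenberg model, and we do not decide for which temperatures $p_\theta^{s,s}$ is non-constant in the limit.
\end{rem}

\subsection{Background}

The classical route to ultrametricity perturbs the Hamiltonian to obtain the Ghirlanda--Guerra identities and then applies Panchenko's theorem \cite{PUltra}. Synchronization of several overlaps was deduced from it in \cite{PMult}. Jagannath \cite{Jag} made this route quantitative, with rates involving iterated logarithms of $N$. Aronow and Lopatto \cite{AL} recently removed the perturbation for classical mixed even $p$-spin models.

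Cascade fields are the basis of Mourrat's Hamilton--Jacobi approach \cite{Mou}. The recent works \cite{Ho,BM,CHI} analyze them through the log-concavity of the Gaussian data given a sampled configuration. In particular, \cite[Theorem~5.1]{BM} bounds the variance of the overlap at a fixed level of the cascade by a power of $N$, for classical Gaussian models with a transitive symmetry. This estimate and its consequence in \cite{EK} are the closest results to Theorem~\ref{thm:1}. Our identity \eqref{eq:hess} is the discrete form of the response identity in \cite[Lemma~3.1]{BM}. Controlling a covariance by the increments of a bounded martingale is the mechanism of pinning and stochastic localization \cite{Mon,Eld}. Our observation is that these two facts alone give ultrametricity, and that they need only convexity.

The M\'ezard--Parisi ansatz was proposed for diluted models \cite{MP}. Panchenko proved it, after a modification of the model, when the overlap takes finitely many values \cite{PFinite}. The resulting free energy formula was proved in \cite{OAI}; see also \cite{PMP}. The ansatz was then derived from the Franz--De Sanctis identities in \cite{FdS}, for subsequential limits of perturbed classical models with exchangeable sites. This is the closest result to Theorem~\ref{thm:2}. We credit to \cite{OAI} the idea of moving a branching point by one level of a deep cascade at a small cost. Theorem~\ref{thm:2} adds a power-law rate at finite $N$ and allows non-commuting observables.

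For quantum systems, the Sherrington--Kirkpatrick model in a transverse field can be reduced to classical vector spins \cite{AB}, and identities for overlap operators in more general models were studied by Itoi \cite{Itoi}. We know of no earlier proof of ultrametricity, with or without a perturbation, for the quantum Heisenberg spin glass.

\subsection{Intuition behind the proof}

Follow the branch leading to a sampled leaf, and let $m_k$ be the expected magnetization given its first $k$ levels. Suppose that the magnetizations of the leaves below a vertex fluctuate macroscopically in some direction. By convexity, the susceptibility at that vertex is then large in the same direction. The next Gaussian increment of the field therefore moves $m_k$ by a lot. Since $m_k$ is a bounded martingale, this can happen at only a few levels. At all other levels, two leaves that split at the vertex have overlap close to $|m_k|^2/N$, and ultrametricity follows.

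This argument decorrelates any observable that is coupled convexly to a Gaussian cascade field. For multi-overlaps we would like to apply it to a product of magnetizations at $d$ different leaves, but a field acts on only one leaf at a time. We get around this by adding $d-1$ weak random fields at each site. They are correlated so that their leading effect involves exactly the $d$-tuples of leaves with a prescribed tree. The mean of a suitable one-leaf observable is then a small multiple of the desired product. The multiple is only polynomially small in $n$, which is harmless when $n$ is a small power of $N$.

\subsubsection*{Statement of AI use} This note was written by an AI system and has not been refereed.

\section{Synchronization}\label{sec:sync}

We work in a setting that covers both theorems. Attach independent \emph{marks} to the vertices of the tree, with a law that depends only on the depth. Any disorder is part of the mark of the root. Let $\Psi=\Psi(\omega_0,\dots,\omega_{n-1})$ be a function of the marks along a path, and let $G(\alpha)\propto v_\alpha e^{\Psi(\alpha)}$. In our applications, the marks below the root are Gaussian variables and signs, and $\Psi$ grows at most linearly in them. So the following quantities are finite:
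\[
X_{n-1}=\Psi,\qquad X_{k-1}=\frac1{\zeta_k}\log\E_{\omega_k}e^{\zeta_kX_k}.
\]
We first recall the invariance property of Bolthausen and Sznitman \cite{BS}, in the form that we need.

\begin{lem}\label{lem:BS}
Under $\E\langle\cdot\rangle$, the array $U$ has the same law as when $\Psi=0$. Given $U$, the marks on the tree spanned by finitely many samples are generated from the root downwards. The root mark has its original law. Given its ancestors, a mark at depth $k\ge1$ has density $e^{\zeta_k(X_k-X_{k-1})}$ with respect to its original law, and different children evolve independently.
\end{lem}

\begin{proof}
The children of a vertex of depth $k-1$ carry the points $u_j$ of a Poisson process of intensity $\zeta_ku^{-1-\zeta_k}du$. The weight $v_\alpha$ is proportional to the product of these points along the path to $\alpha$. Let $W=e^{X_k-X_{k-1}}$, so that $\E_{\omega_k}W^{\zeta_k}=1$. By the mapping theorem, the points $u_jW_j$ form a Poisson process of the same intensity. Their marks are independent of the points and i.i.d.\ with density $W^{\zeta_k}$. We apply this at every vertex, starting from the root. The factors $W$ along a path multiply to $e^{\Psi-X_0}$, so the new cascade is $G$ up to a relabeling of the tree.
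\end{proof}

In particular, $\alpha^1\wedge\alpha^2$ is uniform on $\{0,\dots,n-1\}$. We also use the sampling rule of the RPC, which is a restatement of its Ghirlanda--Guerra identities \cite[Chapter~2]{PBook}. Given the tree spanned by $j$ samples, the next sample passes through a vertex of depth $k$ used by $a$ of them with probability $(a-\zeta_k)/j$. Hence, if $k\le n-2$ and the vertex has $b$ children in that tree,
\begin{equation}\label{eq:attach}
\mathbb P(\text{the next sample leaves the tree at this vertex})=\frac{b\zeta_{k+1}-\zeta_k}{j}\ge\frac1{nj},
\end{equation}
with equality when $b=1$. The descendants of any vertex form a cascade of their own. Lemma~\ref{lem:BS} applies to it, and so does \eqref{eq:attach} at all depths strictly below that vertex.

From now on, expectations of functions of the marks along a path refer to the law in Lemma~\ref{lem:BS}. We write $\E_k$, $\Var_k$ and $\Cov_k$ for conditioning on $\omega_0,\dots,\omega_k$. The next lemma is our main estimate.

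\begin{lem}\label{lem:key}
Let $L\le n-1$. Suppose that for $k\le L$ the mark $\omega_k$ has a component $Y_k$ that is a centered Gaussian vector with covariance $t_k\mathrm{Id}$, originally independent of the other components. Suppose that $t_k\ge\epsilon/n$ for $1\le k\le L$. Assume that $\Psi$ depends on the $Y_k$ only through $z=Y_0+\dots+Y_L$, and that it is convex and $C^2$ in $z$ with bounded first and second derivatives. Put
\[
m_k=\E_k\nabla_z\Psi,\qquad\Gamma_k=\E_k\nabla_z^2\Psi+\Cov_k(\nabla_z\Psi).
\]
Then, for every $A>0$ with $A\ge\E|m_L|^2$,
\[
\frac1n\sum_{k=0}^L\E\min\Big(1,\frac{\|\Gamma_k\|}A\Big)\le\frac2{(\epsilon A)^{1/3}}+\frac3n,
\]
where $\|\cdot\|$ is the operator norm.
\end{lem}

\begin{proof}
View $X_k$ as a function of $Y_0+\dots+Y_{\min(k,L)}$ and of the other marks, and let $K_k$ be its Hessian in the first argument. Differentiating the recursion gives $\nabla X_k=m_k$ and
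\begin{equation}\label{eq:hess}
K_k=\E_kK_{k+1}+\zeta_{k+1}\Cov_k(m_{k+1}).
\end{equation}
We iterate this identity. Since $\zeta_j$ increases in $j$ and $\nabla_z^2\Psi\succeq0$, the law of total covariance gives
\begin{equation}\label{eq:dominate}
K_k\succeq\zeta_{k+1}\Gamma_k\succeq0 .
\end{equation}

Fix $k<L$, and write $Y=Y_{k+1}$, $t=t_{k+1}$ and $\zeta=\zeta_{k+1}$. Gaussian integration by parts against the density $e^{\zeta(X_{k+1}-X_k)}$ gives, for $C^1$ functions $f$ of $\omega_0,\dots,\omega_{k+1}$ with bounded gradient in $Y$,
\begin{equation}\label{eq:ibp}
\E_k[Yf]=t\,\E_k[\nabla_Yf+\zeta f\,m_{k+1}].
\end{equation}
Taking for $f$ the constant $1$, the coordinates of $m_{k+1}$, and then those of $Y$, we find
\[
\Cov_k(Y,m_{k+1})=tK_k,\qquad\Cov_k(Y)=t\,\mathrm{Id}+\zeta t^2K_k .
\]
Let $\lambda=\|K_k\|$ and $\Delta_k=\E_k|m_{k+1}-m_k|^2$. The Cauchy--Schwarz inequality in the direction of a top eigenvector of $K_k$ yields $t^2\lambda^2\le(t+\zeta t^2\lambda)\Delta_k$. Hence $\lambda\le(\Delta_k/t)^{1/2}+\zeta\Delta_k$, and \eqref{eq:dominate} gives
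\[
\|\Gamma_k\|\le\frac n{k+1}\Big(\frac{n\Delta_k}\epsilon\Big)^{1/2}+\Delta_k .
\]

Since $(m_k)$ is a martingale, $\sum_{k<L}\E\Delta_k\le A$. Let $k_0=\lceil n(\epsilon A)^{-1/3}\rceil$. We bound the terms with $k<k_0$ or $k=L$ by $1$. For the others we use the last display, the Cauchy--Schwarz inequality and $\sum_{k\ge k_0}(k+1)^{-2}\le1/k_0$. The average in the statement is then at most
\[
\frac{k_0+1}n+\Big(\frac n{k_0\epsilon A}\Big)^{1/2}+\frac1n\le\frac2{(\epsilon A)^{1/3}}+\frac3n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
We may assume that $\Phi$ is smooth with bounded Hessian. Indeed, its convolutions with narrow Gaussian densities satisfy the hypotheses and converge to it uniformly, and their gradients converge almost everywhere. By Lemma~\ref{lem:BS} and bounded convergence, all the quantities below then converge.

Apply Lemma~\ref{lem:key} with $\Psi=\Phi(h)$, $z=(h_i)_{i\in I}$, $L=n-1$ and $A=|I|$. The numbers $w_k=\E\min(1,\|\Gamma_k\|/|I|)$ satisfy $\frac1n\sum_kw_k\le\delta/2$. At a vertex of depth $k$, we define $Q$ to be $Q_k=|m_k|^2/|I|$.

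\smallskip
\noindent\textbf{Part a:} Let $x^\ell$ be the restriction to $I$ of $M(\alpha^\ell)$, or of $\sigma^\ell$. Condition on $\alpha^1\wedge\alpha^2=k$ and on the marks down to depth $k$. Then $x^1$ and $x^2$ are independent with mean $m_k$. Their covariance is at most $\Gamma_k$ in the first case, and equal to $\Gamma_k$ in the second. Therefore
\[
\Var_k(x^1\cdot x^2)\le\E_k[x^2\cdot\Gamma_kx^2]+m_k\cdot\Gamma_km_k\le2|I|\,\|\Gamma_k\| .
\]
Also $\Var_k(R_{1,2})\le1$, so the mean square of $R_{1,2}-Q_k$ is at most $2w_k$. Averaging over $k$ proves (a).

\smallskip
\noindent\textbf{Part b:} For $k\le l$ along one path, $|m_l|^2-|m_k|^2\ge2m_k\cdot(m_l-m_k)$. Since $\Cov_k(m_l)\preceq\Gamma_k$ and $Q_k-Q_l\le1$, this gives $\E(Q_k-Q_l)_+^2\le4w_k$. Both $\gamma_{1,2}$ and $\gamma_{1,3}$ lie on the path to $\alpha^1$, and the marks on this path are independent of $U$. Thus
\[
\E\big\langle(Q(\gamma_{1,2})-Q(\gamma_{1,3}))_+^2\one\{U_{1,2}\le U_{1,3}\}\big\rangle\le\frac4n\sum_kw_k\le2\delta .
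\]
By (a) and the triangle inequality, the first quantity in (b) is at most $(2+\sqrt2)^2\delta\le12\delta$. Finally, at least one of $U_{1,2}\le U_{2,3}$ and $U_{1,3}\le U_{2,3}$ always holds. So the second bound follows from two applications of the first.
\end{proof}

\begin{rem}\label{rem:sharp}
To see that the exponent in (a) is optimal, take $\Phi(h)=|\sum_ih_i|$, $I=\{1,\dots,N\}$ and $q(u)=\epsilon u$, with $T=\epsilon N\ge1$. Let $S_k$ be the sum of all the field increments down to depth $k$. Then $\mu_k=\E_k\sign S_{n-1}$ is an odd non-decreasing function of $S_k$, and a split at depth $k$ gives $\Var_k(R_{1,2})=1-\mu_k^4\ge1-|\mu_k|$.

Let $j=\lfloor nT^{-1/3}/4\rfloor$. By the Gaussian logarithmic Sobolev inequality, the relative entropy of $(S_0,\dots,S_j)$ with respect to the untilted walk is at most $\frac12(j/n)^3T\le\frac1{128}$. We use Pinsker's inequality twice, first to remove the tilt and then to shift $S_k$ to $0$. For $k+1\le j/10$, we obtain
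\[
\E|\mu_k|=\E[\mu_j\sign S_k]\le\frac18+\Big(\frac{k+1}{j-k}\Big)^{1/2}\le\frac12 .
\]
So for any choice of $Q$, the lower limit as $n\to\infty$ of the left side of (a) is at least $T^{-1/3}/80$.
\end{rem}

\section{Synchronization of multi-overlaps}\label{sec:multi}

We now fix a spin system, and $D$, $N$, $n$ as in Theorem~\ref{thm:2}. Positive constants $c,C$ depend only on $D$, $|\sS|$ and $\kappa$. We set
\[
\eta=n^{-D},\qquad\vartheta=\eta^D=n^{-D^2}.
\]
The field has one part for each way in which at most $D$ replicas can branch.

\begin{defn}
A \emph{pattern} $\pi$ of order $d\le D$ consists of labels $s_1,\dots,s_d\in\sS$ and depths $k_{\ell,\ell'}\in\{1,\dots,n-2\}$ for $\ell<\ell'$, such that some leaves satisfy $\alpha^\ell\wedge\alpha^{\ell'}=k_{\ell,\ell'}$ for all $\ell<\ell'$. We say that such leaves have \emph{shape} $\pi$. The first branching depth is $r(\pi)=\min k_{\ell,\ell'}$. When $d=1$ we set $r(\pi)=n$.
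\end{defn}

A tree with $d$ leaves has at most $d-1$ branching points, so there are at most $Cn^{D-1}$ patterns.

\begin{defn}\label{def:field}
All the basic random variables below are independent of each other, of $H$ and of the cascade weights. For each pattern $\pi$, let $\theta_\pi$ be uniform on $[0,\vartheta]$, and write $\theta=(\theta_\pi)$. For each pattern $\pi$ and each site $i$, make the following choices.
\begin{enumerate}[(i)]
\item Attach a centered Gaussian variable of variance $\vartheta^2/n$ to each vertex of depth at most $r(\pi)-1$. Let $y_i^\pi(\alpha)$ be the sum of these variables along the path to $\alpha$.
\item For each pair $\ell<\ell'$, with $k=k_{\ell,\ell'}$, attach a new uniform sign $\xi$ to each vertex of depth $k$ or $k+1$. Give the indices $\ell$ and $\ell'$ the respective factors
\[
\frac{\xi(\alpha|k)+\xi(\alpha|k+1)}2\qquad\text{and}\qquad\frac{\xi(\alpha|k)-\xi(\alpha|k+1)}2 .
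\]
Let $\tau_i^{\pi,\ell}(\alpha)$ be the product of the $d-1$ factors given to $\ell$. It equals $1$ if $d=1$.
\end{enumerate}
With $e_i^s$ the coordinate vectors, the field is
\[
h(\alpha)=\sum_\pi\sum_{i=1}^N\Big[\big(\theta_\pi+y_i^\pi(\alpha)\big)\tau_i^{\pi,1}(\alpha)e_i^{s_1}+\eta\sum_{\ell=2}^d\tau_i^{\pi,\ell}(\alpha)e_i^{s_\ell}\Big].
\]
\end{defn}

We regard $H$ and $\theta$ as parts of the root mark. The product of the two factors in (ii), evaluated at leaves $\alpha$ and $\alpha'$, has mean $\frac14\one\{\alpha\wedge\alpha'=k\}$. It vanishes identically if $\alpha=\alpha'$. Hence $|\tau_i^{\pi,\ell}|\le1$ and, under the original law of the signs,
\begin{equation}\label{eq:tau}
\tau_i^{\pi,\ell}(\alpha)\tau_i^{\pi,\ell'}(\alpha)=0\quad(\ell\ne\ell'),\qquad
\E_\xi\prod_{\ell=1}^d\tau_i^{\pi,\ell}(\alpha^\ell)=4^{-\binom d2}\one\{(\alpha^\ell)\text{ has shape }\pi\}.
\end{equation}
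The Dyson expansion and H\"older's inequality for traces show that every partial derivative of $e^\Phi$, of any order, satisfies
\begin{equation}\label{eq:holder}
|\partial\cdots\partial\,e^\Phi|\le e^\Phi .
\end{equation}

For each pattern, $\Psi=\Phi(h)$ is convex in $z=y^\pi$. So Lemma~\ref{lem:key} applies with $L=r(\pi)-1$ and $\epsilon=\vartheta^2$. We write $m_k^\pi$ and $\Gamma_k^\pi$ for the objects defined there, so that
\[
m_{k,i}^\pi=\E_k[\tau_i^{\pi,1}M_i^{s_1}]\in[-1,1].
\]
By \eqref{eq:ibp} with $t=\vartheta^2/n$, each increment of $y_i^\pi$ has conditional mean at most $t$ in absolute value. Its conditional second moment $u$ satisfies $u\le t+t\sqrt u$, so $u\le4t$. Splitting $y_i^\pi$ into a drift and a martingale, we get
\begin{equation}\label{eq:y}
\E(y_i^\pi)^2\le9\vartheta^2 .
\end{equation}

Next we describe the multi-overlaps by ordinary random variables. Generate marks on a tree of shape $\pi$ as in Lemma~\ref{lem:BS}. Independently at each leaf $\ell$, let $x^\ell\in[-1,1]^N$ have the joint spectral distribution of the commuting operators $(O_i^{s_\ell})_{i\le N}$ in the state $\rho_{\alpha^\ell}$. Put
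\[
\Pi_i^\pi=\prod_{\ell=1}^dx_i^\ell,\qquad F_k^\pi=\E_k\Pi^\pi\quad\text{for }k\le\min(r(\pi),n-1),
\]
where $\E_k$ conditions on the marks of the common path down to depth $k$. The spectral distribution of $R^{\mathbf s}$ in the state $\rho$ is the law of $N^{-1}\sum_i\Pi_i^\pi$ given the marks. The next lemma says that $y^\pi$ acts as a field conjugate to $F^\pi$.

\begin{lem}\label{lem:extract}
For each pattern $\pi$ there is a number $b_\pi$ with $|b_\pi|\ge c\vartheta$ such that, with $r=r(\pi)$ and for all $i$,
\[
\E\big(b_\pi^{-1}m_{r-1,i}^\pi-F_{r-1,i}^\pi\big)^2\le Cn^{-2}.
\]
\end{lem}

\begin{proof}
If $d=1$, we take $b_\pi=1$, and both terms equal $M_i^{s_1}$. So let $d\ge2$. Fix $i$ and the marks down to depth $r-1$. This fixes the number $a=\theta_\pi+y_i^\pi$. We compute $\E_{r-1}$ using the cascade formed by the descendants of one vertex of depth $r-1$. In this proof, $v_\alpha$ denotes the weights of that cascade, and $\E'$ is the average over these weights and the original law of the deeper marks.

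Let $h^0$ be the field with the term $(\pi,i)$ deleted. For $\mathbf a\in\R^d$, define
\[
f(\mathbf a)=\log\sum_\alpha v_\alpha\exp\Phi\Big(h^0(\alpha)+\sum_{\ell=1}^da_\ell\tau_i^{\pi,\ell}(\alpha)e_i^{s_\ell}\Big),\qquad
g(\mathbf a)=\Big\langle\one\{\text{shape }\pi\}\prod_{\ell=1}^dM_i^{s_\ell}(\alpha^\ell)\Big\rangle_{\mathbf a}.
\]
In $g$, the Gibbs average and the magnetizations are those of the field appearing in $f$. The true field corresponds to $\mathbf a^*=(a,\eta,\dots,\eta)$. By Lemma~\ref{lem:BS},
\begin{equation}\label{eq:fg}
m_{r-1,i}^\pi=\E'\partial_1f(\mathbf a^*),\qquad P_\pi F_{r-1,i}^\pi=\E'g(\mathbf a^*),
\end{equation}
where $P_\pi$ is the probability that $d$ samples have shape $\pi$. By \eqref{eq:attach}, $P_\pi\ge cn^{1-d}$. By \eqref{eq:holder}, the derivatives of $f$ of orders $1$ to $d+1$, and the first derivatives of $g$, are bounded by $C$ on $\R^d$.

Reversing all the signs of the pair $(\ell,\ell')$ has the same effect as reversing $a_\ell$ and $a_{\ell'}$. So in each monomial of the Taylor expansion of $\E'f$ at $0$, all $d$ exponents have the same parity. The only such monomial of degree at most $d$ that is linear in $a_1$ is $a_1\cdots a_d$. We replace $a$ by $0$ and expand in $\eta$ to get
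\[
\E'\partial_1f(\mathbf a^*)=\eta^{d-1}\E'\partial_1\cdots\partial_df(0)+O(\eta^d+|a|).
\]
The first identity in \eqref{eq:tau} gives $\partial_\ell\partial_{\ell'}e^f=0$ for $\ell\ne\ell'$. Consequently
\[
\partial_1\cdots\partial_df(0)=(-1)^{d-1}(d-1)!\prod_{\ell=1}^d\big\langle\tau_i^{\pi,\ell}M_i^{s_\ell}\big\rangle_0 .
\]
At $\mathbf a=0$, the Gibbs measure and the magnetizations do not depend on the signs of the term $(\pi,i)$. By the second identity in \eqref{eq:tau}, averaging over these signs turns the product into $4^{-\binom d2}g(0)$. Moreover, $g(0)=g(\mathbf a^*)+O(\eta+|a|)$. Together with \eqref{eq:fg}, this proves
\[
|m_{r-1,i}^\pi-b_\pi F_{r-1,i}^\pi|\le C(\eta^d+|a|),\qquad b_\pi=(-1)^{d-1}(d-1)!\,4^{-\binom d2}P_\pi\eta^{d-1}.
\]
We have $|b_\pi|\ge c(\eta/n)^{d-1}\ge cn^{1-D^2}\ge c\vartheta$. By \eqref{eq:y}, the $L^2$ norm of $a$ is at most $4\vartheta\le4\eta^d$. After division by $b_\pi$, the error has $L^2$ norm at most $Cn^{d-1}\eta\le C/n$.
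\end{proof}

We can now show that $F^\pi$ has no macroscopic fluctuations below most vertices. For a random vector $Z\in\R^N$, let
\[
\cV_k(Z)=\sup_{a\in[-1,1]^N}\Var_k(N^{-1}a\cdot Z).
\]
For $k<r=r(\pi)$, define $e(\pi,k)=\E\cV_k(\Pi^\pi)$ if $d=1$, and $e(\pi,k)=\E\cV_k(F_{r-1}^\pi)$ if $d\ge2$.

\begin{lem}\label{lem:decor}
For every pattern, $\frac1n\sum_{k<r(\pi)}e(\pi,k)\le C(\frac1n+\Lambda)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:extract}, we can take $A=Cb_\pi^2N$ in Lemma~\ref{lem:key}. Then $\epsilon A\ge c\vartheta^4N\ge cn^3$, and so
\begin{equation}\label{eq:gammapi}
\frac1n\sum_{k<r}\E\min\Big(1,\frac{\|\Gamma_k^\pi\|}{b_\pi^2N}\Big)\le\frac Cn .
\end{equation}
Suppose that $d\ge2$. Since $\Cov_k(m_{r-1}^\pi)\preceq\Gamma_k^\pi$ and $\cV_k(F_{r-1}^\pi)\le1$,
\[
\cV_k(F_{r-1}^\pi)\le2\min\Big(1,\frac{\|\Gamma_k^\pi\|}{b_\pi^2N}\Big)+\frac2N\E_k|b_\pi^{-1}m_{r-1}^\pi-F_{r-1}^\pi|^2 .
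\]
The claim follows from \eqref{eq:gammapi} and Lemma~\ref{lem:extract}.

For $d=1$, we must also control the fluctuations within the state $\rho_\alpha$. Let $B=N^{-1}\sum_ia_iO_i^{s_1}$ and $H'=H+h(\alpha)\cdot O$. We use Harris's inequality \cite{Har},
\begin{equation}\label{eq:harris}
\Tr\rho_\alpha B^2-(\Tr\rho_\alpha B)^2\le\partial_u^2\log\Tr e^{H'+uB}\Big|_{u=0}+\frac1{12}\|[B,[B,H']]\| .
\end{equation}
To check it, center $B$, and let $\epsilon_j$ and $\nu_j$ be the eigenvalues of $H'$ and $\rho_\alpha$ in a common eigenbasis. Let $\nu_{jl}=(\nu_j-\nu_l)/(\epsilon_j-\epsilon_l)$, read as $\nu_j$ when $\epsilon_j=\epsilon_l$. The variance, the second derivative and $\Tr\rho_\alpha[B,[B,H']]$ are the sums of $|B_{jl}|^2$ against
\[
\tfrac12(\nu_j+\nu_l),\qquad\nu_{jl},\qquad\nu_{jl}(\epsilon_j-\epsilon_l)^2,
\]
respectively. So \eqref{eq:harris} follows from $\frac u2\coth\frac u2\le1+\frac{u^2}{12}$.

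The second derivative in \eqref{eq:harris} equals $N^{-2}a\cdot\nabla_z^2\Psi\,a$. Operators at different sites commute, so $\|[B,[B,h\cdot O]]\|\le4N^{-2}\sum_{i,s}|h_i^s|$. By \eqref{eq:y}, this has mean at most $C/N$. The law of total variance now gives
\[
e(\pi,k)\le\E\min(1,\|\Gamma_k^\pi\|/N)+\Lambda+C/N,
\]
and we conclude with \eqref{eq:gammapi}.
\end{proof}

The parameters $\theta_\pi$ make the average of $F^\pi$ over the sites deterministic. This is the usual convexity argument for the concentration of an energy, as in \cite[Section~3.2]{PBook}.

\begin{lem}\label{lem:det}
For every pattern, $\E\Var\big(N^{-1}\sum_iF_{r-1,i}^\pi\,\big|\,\theta\big)\le C/n$.
\end{lem}

\begin{proof}
Fix all the parameters except $\theta_\pi$, and view $X_0$ as a function of $\theta_\pi\in\R$. Let
\[
S=\partial_{\theta_\pi}\Psi=\sum_i\tau_i^{\pi,1}M_i^{s_1}\in[-N,N].
\]
Changing $\theta_\pi$ shifts all coordinates of $z=y^\pi$ equally. Hence $X_0'=\E_0S$, and \eqref{eq:dominate} gives $X_0''\ge n^{-1}\Var_0S$. Averaging over $\theta_\pi\in[0,\vartheta]$, we get
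\[
\E\Var_0S\le2nN/\vartheta .
\]

For fixed $\theta$, the variable $X_0$ depends only on $H$ and on the Gaussian variables at the root. It is $1$-Lipschitz in $H$ for the operator norm, and $1$-Lipschitz in each of these Gaussian variables. By the Efron--Stein inequality, its variance is at most $2\kappa N+Cn^{D-1}N\vartheta^2\le CN$.

Let $\bar X$ be the mean of $X_0$ at fixed $\theta$. Both functions are convex, so for $u>0$,
\[
|X_0'-\bar X'|(\theta_\pi)\le\bar X'(\theta_\pi+u)-\bar X'(\theta_\pi-u)+\frac1u\sum_{j=-1}^1|X_0-\bar X|(\theta_\pi+ju).
\]
The mean of the right side, including the average over $\theta_\pi$, is at most $4uN/\vartheta+C\sqrt N/u$. We take $u=\vartheta^{1/2}N^{-1/4}$. Since $n\le\sqrt N$, the two estimates give
\[
\frac{\E|S-\E[S\,|\,\theta]|}{|b_\pi|N}\le CN^{-1/4}\vartheta^{-3/2}\le Cn^{-D^2/4}\le\frac Cn .
\]
By Jensen's inequality, the same bound holds with $S$ replaced by $\E_{r-1}S=\sum_im_{r-1,i}^\pi$. Lemma~\ref{lem:extract} then shows that $N^{-1}\sum_iF_{r-1,i}^\pi$ is within $C/n$ of its mean given $\theta$, in $L^1$. This variable is bounded by $1$, so the variance bound follows.
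\end{proof}

It remains to combine these estimates along the tree of the replicas.

\begin{proof}[Proof of Theorem~\ref{thm:2}]
\textbf{Part a:} We have $|\Phi(h)-\Phi(0)|\le|h|_1:=\sum_{i,s}|h_i^s|$. By Jensen's inequality in both directions, the quantity in (a) is at most $\log\E e^{|h(\alpha)|_1}$, computed for a fixed leaf under the original law. By independence, this is at most $CNn^{D-1}\eta=CN/n$.

\smallskip
\noindent\textbf{Part b:} Let $p_\theta^{\mathbf s}(U)$ be the conditional mean of $\Tr\rho R^{\mathbf s}$ given $\theta$ and $U$. The law of $U$ is given by Lemma~\ref{lem:BS}. The same lemma shows that
\[
p_\theta^{s,s}\big(\tfrac{k+1}n\big)=N^{-1}\E\big[\,|\E_kM^s|^2\,\big|\,\theta\big],
\]
which is non-decreasing in $k$. We must bound the mean of the conditional variance of $N^{-1}\sum_i\prod_\ell x_i^\ell$ given $\theta$ and $U$.

If $d=1$, the law of total variance and Lemma~\ref{lem:det} bound it by $e(\pi,k)+C/n$ for every $k$. Averaging over $k$ and using Lemma~\ref{lem:decor} finishes this case.

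Let $d\ge2$. Except on an event of probability at most $d^2/n$, all the depths $\alpha^\ell\wedge\alpha^{\ell'}$ lie in $\{1,\dots,n-2\}$. The samples and the labels $\mathbf s$ then define a pattern $\pi$. Put
\[
W(\pi)=\E\cV_{r(\pi)-1}(\Pi^\pi),
\]
and set $W=0$ for patterns of order one. By Lemma~\ref{lem:det}, the mean conditional variance given the shape $\pi$ is at most $W(\pi)+C/n$. So it suffices to bound the average of $W(\pi)$ over the random shape.

\smallskip
\noindent\emph{Step 1: a recursion.} For every pattern $\pi'$ and every $k<r(\pi')$, the law of total variance gives
\begin{equation}\label{eq:rec1}
\E\cV_k(\Pi^{\pi'})\le W(\pi')+e(\pi',k).
\end{equation}
For $1\le k<r(\pi')$, define
\[
\bar e(\pi',k)=e(\pi',k)+\frac DN\E|F_k^{\pi'}-F_{k-1}^{\pi'}|^2 .
\]
Since $F^{\pi'}$ is a martingale in $[-1,1]^N$, Lemma~\ref{lem:decor} yields
\begin{equation}\label{eq:ebar}
\frac1n\sum_{1\le k<r(\pi')}\bar e(\pi',k)\le C\Big(\frac1n+\Lambda\Big).
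\end{equation}

At depth $r=r(\pi)$, the pattern $\pi$ splits into patterns $\pi_1,\dots,\pi_b$ with $r(\pi_j)>r$ and $b\le D$. Coordinatewise, $\Pi^\pi=\prod_j\Pi^{\pi_j}$. The factors lie in $[-1,1]^N$ and are independent given the marks down to depth $r$. We apply the Efron--Stein inequality, absorbing the frozen factors into the vector $a$. This gives
\[
\cV_r(\Pi^\pi)\le\sum_j\cV_r(\Pi^{\pi_j}).
\]
Independence also gives $F_r^\pi=\prod_jF_r^{\pi_j}$. The conditional mean minimizes the mean square error, so
\[
\E|F_r^\pi-F_{r-1}^\pi|^2\le\E\Big|\prod_jF_r^{\pi_j}-\prod_jF_{r-1}^{\pi_j}\Big|^2\le D\sum_j\E|F_r^{\pi_j}-F_{r-1}^{\pi_j}|^2 .
\]
Finally, $W(\pi)\le\E\cV_r(\Pi^\pi)+N^{-1}\E|F_r^\pi-F_{r-1}^\pi|^2$. Combining these three bounds with \eqref{eq:rec1}, we obtain
\[
W(\pi)\le\sum_{j=1}^b\big(W(\pi_j)+\bar e(\pi_j,r)\big).
\]

\noindent\emph{Step 2: the average over shapes.} We iterate the recursion down to the leaves. Each resulting term has the form $\bar e(\pi_J,k)$. Here $J$ is a non-empty proper subset of $\{1,\dots,d\}$, and $\pi_J$ is the pattern of the samples in $J$. The number $k$ satisfies $1\le k<r(\pi_J)$ and $k\le n-2$, and it is the depth at which some sample $\ell'\notin J$ leaves the common path of the samples in $J$. Each set $J$ occurs at most once.

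Fix $J$ and $\ell'$, and condition on $\pi_J$. By \eqref{eq:attach} with $b=1$, each such value of $k$ has probability $1/(n|J|)$. So by \eqref{eq:ebar}, the pair $(J,\ell')$ contributes at most $C(1/n+\Lambda)$ on average. There are at most $D2^D$ pairs, which proves (b).

\smallskip
\noindent\textbf{Part c:} We write
\[
R_1\cdots R_j-p_1\cdots p_j=\sum_{l=1}^jp_1\cdots p_{l-1}(R_l-p_l)R_{l+1}\cdots R_j .
\]
All the $R_l$ and $p_l$ have norm at most $1$. For any operator $B$ with $\|B\|\le1$, the Cauchy--Schwarz inequality gives $|\Tr[\rho(R_l-p_l)B]|\le(\Tr[\rho(R_l-p_l)^2])^{1/2}$. The claim now follows from (b).
\end{proof}

\end{document}
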